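\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\title{\textbf{A short proof of the Newton iteration bound\\ for the $p$-Laplacian with mixed boundary conditions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof of the bound of Wyschka and Siebenborn on the number of Newton iterations that a path-following method needs for the finite element $p$-Laplacian with mixed boundary conditions.
All spectral and matrix estimates are replaced by two elementary properties of the search set.
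The argument yields smaller exponents and covers vector-valued problems without change.
For $1\le p\le2$ the barrier is exactly that of the original statement.
For $p>2$ we restore a logarithmic term that was dropped there, and we show that without it the statement is false.
\end{abstract}

\section{Introduction}

In the $p$-harmonic approach to shape optimization \cite{DHH,MKS}, every descent direction is the solution of a $p$-Laplace problem.
On a domain $\Omega\subset\R^d$ with free boundary part $\Gamma$, one minimizes
\[
J_p(u)=\frac1p\|u+g\|_{X^p(\Omega)}^p-\ell(u),\qquad
\|v\|_{X^p(\Omega)}^p=\int_\Omega|\nabla v|^p\,\mathrm dx,\qquad
\ell(u)=\int_\Omega fu\,\mathrm dx+\int_\Gamma hu\,\mathrm d\Gamma,
\]
over functions $u$ that vanish on $\partial\Omega\setminus\Gamma$.
Loisel \cite{Loisel} showed that the short-step barrier method solves the discrete Dirichlet problem with $n$ nodes in $\mathcal O(\sqrt n\log n)$ Newton iterations.
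Wyschka and Siebenborn \cite[Theorem 2.3]{WS} extended the estimate to scalar problems with a Neumann part.
A later multigrid method \cite{MGB} needs fewer iterations, but only under additional regularity hypotheses.

The proofs in \cite{Loisel,WS} pass through Euclidean norms of coefficient vectors.
They need bounds for the central path, the smallest eigenvalue of the Hessian of the barrier, the singular values of the discrete derivatives and the initial gradient \cite[Lemmas 7--12]{Loisel}.
In \cite{WS}, estimates for two mass matrices are added.
We use two observations instead:
\begin{itemize}
\item Feasible functions have bounded gradients, so they are bounded, and so is the objective.
\item The search set, reflected in the starting point and shrunk by an explicit factor, lies inside itself.
\end{itemize}
That such information controls a barrier method is a classical idea of Nesterov and Nemirovskii \cite[Chapter 3]{NN} and Renegar \cite[Section 2.4]{Renegar}.
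Our contribution is to verify it for the $p$-Laplacian, where each observation takes a few lines.
We also prove the self-concordance of the barrier and the general iteration count, both of which are stated without proof in \cite{WS}.
From the theory of interior-point methods we use only four textbook facts.

One correction is necessary.
The barrier in \cite[Lemma 2.2]{WS} is Loisel's barrier with the terms $-\log s_i$ deleted.
We show that this is harmless for $1\le p\le2$, and in that range we prove the theorem as printed.
For $p>2$ the resulting function is not self-concordant, and for large $p$ the method can leave the search set.
For $p>2$ we therefore keep Loisel's terms.
The starting point, the method and the claimed bound are unchanged.

Section \ref{sec:bound} contains the proof.
Section \ref{sec:examples} shows that the correction is needed and that the size of the search set has to depend on $p$.
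Section \ref{sec:conclusion} concludes.

\section{The iteration bound}\label{sec:bound}

We follow the notation of \cite{WS}.
Let $\Omega\subset\R^d$ be a bounded connected Lipschitz polytope.
Let $T_{h_\Omega}$ be a quasi-uniform triangulation with parameter $0<h_\Omega<1$, with $n$ nodes and with elements $K_1,\dots,K_m$ of volumes $\omega_i$.
By \cite[(16)]{Loisel},
\begin{equation}\label{eq:mesh}
\omega_i\ge h_\Omega^d/d!,\qquad\text{and hence}\qquad m\le|\Omega|\,d!\,h_\Omega^{-d}.
\end{equation}
Let $V_{h_\Omega}$ be the space of continuous piecewise linear functions with values in $\R^{d'}$ that vanish on the nonempty Dirichlet boundary $\partial\Omega\setminus\Gamma$.
The theorem in \cite{WS} concerns $d'=1$.
We write $|\cdot|$ for the Euclidean or Frobenius norm.
Let $1\le p<\infty$ and $\frac1p+\frac1q=1$.
Let $g$ be continuous and piecewise linear, $f\in\mathrm L^q(\Omega)$ and $h\in\mathrm L^q(\Gamma)$.
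As in \cite{WS}, all integrals are evaluated exactly.

Put $y_i(u)=\nabla(u+g)|_{K_i}$.
For $R>0$, the convex search set and the linear objective are
\[
\Q_p=\bigl\{(u,s)\in V_{h_\Omega}\times\R^m:\ |y_i(u)|^p\le s_i\le R/\omega_i\ \text{for all }i\bigr\},\qquad
\langle c,(u,s)\rangle=\frac1p\sum_i\omega_is_i-\ell(u).
\]
On $\Q_p$ we have
\begin{equation}\label{eq:epi}
J_p(u)\le\langle c,(u,s)\rangle,\qquad\text{with equality if }s_i=|y_i(u)|^p\text{ for all }i.
\end{equation}
The set $\Q_p$ is compact, since the gradient is a norm on $V_{h_\Omega}$.
We assume that $R$ is large enough for it to have interior points.

A \emph{$\nu$-self-concordant barrier} for a compact convex set is a convex $C^3$ function on its interior that tends to $\infty$ at the boundary and whose restrictions $\phi$ to lines satisfy
\begin{equation}\label{eq:sc}
|\phi'''|\le2(\phi'')^{3/2},\qquad(\phi')^2\le\nu\phi''.
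\end{equation}
These inequalities are preserved under sums, with the parameters $\nu$ adding.

\begin{lemma}\label{lem:barrier}
Let $\sigma=0$ for $1\le p\le2$ and $\sigma=1$ for $p>2$. Then
\begin{equation}\label{eq:F}
F(u,s)=-\sum_i\log\bigl(s_i^{2/p}-|y_i(u)|^2\bigr)-\sigma\sum_i\log s_i-\sum_i\log(R-\omega_is_i)
\end{equation}
is a $3m$-self-concordant barrier for $\Q_p$.
\end{lemma}

\begin{proof}
Clearly $F\to\infty$ at the boundary, and each term of the last sum satisfies \eqref{eq:sc} with $\nu=1$.
Put $\alpha=2/p$ and $z=s^\alpha-|y|^2$.
It remains to show that $\phi=-\log z-\sigma\log s$ is convex and satisfies \eqref{eq:sc} with $\nu=2$ along every line $r\mapsto(y(r),s(r))$ in $\{s>|y|^p\}$.
We orient the line so that $\xi=s'\ge0$.

We first write $\phi=-\log W-\log\lambda$, where $W,\lambda>0$, the function $\lambda$ is affine and nondecreasing, and
\begin{equation}\label{eq:compat}
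W''\le0,\qquad|W'''|\le2|W''|\,\lambda'/\lambda.
\end{equation}
If $p>2$, take $W=z$ and $\lambda=s$.
Then \eqref{eq:compat} follows from
\[
-z''=\alpha(1-\alpha)s^{\alpha-2}\xi^2+2|y'|^2,\qquad z'''=\alpha(1-\alpha)(2-\alpha)s^{\alpha-3}\xi^3.
\]
If $p\le2$, note that the line leaves $\{s>|y|^p\}$ as $r$ decreases.
Let this happen at $r=0$, so that $z(0)=0$ and $s(0)\ge0$.
Take $\lambda=r$ and
\[
W(r)=\frac{z(r)}r=\alpha\xi\int_0^1\bigl(s(0)+\vartheta\xi r\bigr)^{\alpha-1}\,\mathrm d\vartheta-\frac{|y(r)|^2-|y(0)|^2}r .
\]
The last term is affine in $r$.
Since $1\le\alpha\le2$, the integrand $w(r)$ is concave, and
\[
|w'''|=(3-\alpha)\frac{\vartheta\xi}{s(0)+\vartheta\xi r}\,|w''|\le\frac2r|w''|.
\]
Integration over $\vartheta$ gives \eqref{eq:compat}.

Now put $A=|W'|/W$, $B=\lambda'/\lambda$ and $E=-W''/W\ge0$.
Then $\phi''=A^2+B^2+E$ and $(\phi')^2\le(A+B)^2\le2\phi''$.
By \eqref{eq:compat},
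\[
|\phi'''|\le2A^3+2B^3+3(A+B)E=(A+B)\bigl(3\phi''-(A+B)^2\bigr)\le2(\phi'')^{3/2},
\]
because $T(3\phi''-T^2)$ is maximal over $T\ge0$ at $T=\sqrt{\phi''}$.
\end{proof}

\begin{remark}
For $p\le2$, \eqref{eq:F} is the barrier of \cite{WS}, and for $p>2$ it is that of \cite{Loisel}.
The last step of the proof is the compatibility argument of \cite[Section 5.1]{NN} in one variable.
For $p\le2$, the function $-\log z$ is an affine section of a barrier for the power cone that Chares \cite[Section 3.1.2]{Chares} proposed on numerical evidence; see \cite{ZFD} for recent work on that cone.
\end{remark}

We next recall the naive path-following method \cite[Section 4.2]{Nesterov}, \cite[Section 2.3]{Loisel}.
Let $F$ be a $\nu$-self-concordant barrier for a compact convex set $\Q$, with $\nu\ge1$, and let $c\neq0$.
The Hessian $F''(x)$ is positive definite.
We put $\|b\|_x^*=\langle b,F''(x)^{-1}b\rangle^{1/2}$, so that $\|F'(x)\|^*_x\le\sqrt\nu$ by \eqref{eq:sc}.
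Let
\[
\beta=\frac19,\qquad\gamma=\frac5{36},\qquad\bar\nu=\nu+\frac{(\beta+\sqrt\nu)\beta}{1-\beta}\le2\nu .
\]
Both phases of the method use the iteration
\[
t_{k+1}=t_k\pm\frac\gamma{\|b\|^*_{x_k}},\qquad x_{k+1}=x_k-F''(x_k)^{-1}\bigl(t_{k+1}b+F'(x_k)\bigr).
\]
The \emph{auxiliary phase} starts from an interior point $x_0=\hat x$, with $t_0=1$, $b=-F'(\hat x)$ and the minus sign.
As soon as $\|F'(x_k)\|^*_{x_k}\le\frac14$, it ends with one Newton step for $F$.
The \emph{main phase} starts from the resulting point, with $t_0=0$, $b=c$ and the plus sign.
It ends as soon as $t_k\ge\bar\nu/\varepsilon$.

We use the following facts from \cite[Theorems 4.1.5, 4.2.4, 4.1.14 and 4.2.7]{Nesterov}.
They hold at every interior point $x$ of $\Q$.
\begin{enumerate}
\item[(N1)] If $\langle F''(x)v,v\rangle\le1$, then $x+v\in\Q$.
\item[(N2)] $\langle F'(x),x'-x\rangle\le\nu$ for all $x'\in\Q$.
\item[(N3)] If $\|b+F'(x)\|^*_x\le\frac14$, then $x_+=x-F''(x)^{-1}(b+F'(x))$ is interior and $\|b+F'(x_+)\|^*_{x_+}\le\beta$.
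\item[(N4)] If $t>0$ and $\|tc+F'(x)\|^*_x\le\beta$, then $\langle c,x\rangle\le\min_{\Q}\langle c,\cdot\rangle+\bar\nu/t$.
\end{enumerate}
The next lemma is the classical complexity estimate of \cite{NN,Renegar}, with explicit constants.

\begin{lemma}\label{lem:count}
Suppose that $M>0$ and $0<\delta\le1$ satisfy
\[
|\langle c,x-\hat x\rangle|\le M\quad\text{and}\quad\hat x-\delta(x-\hat x)\in\Q\qquad\text{for all }x\in\Q.
\]
Then the method minimizes $\langle c,\cdot\rangle$ over $\Q$ to accuracy $\varepsilon$, and the number of Newton iterations is
\[
N\le4+(7.2\sqrt\nu+1.8)\log\bigl(104\,\nu^2\delta^{-1}\max\{M/\varepsilon,1\}\bigr).
\]
\end{lemma}

\begin{proof}
By (N1), every $b$ and every interior point $x$ satisfy
\[
\|b\|_x^*=\max_{\langle F''(x)v,v\rangle\le1}\tfrac12\langle b,(x+v)-(x-v)\rangle\le\max_{x'\in\Q}|\langle b,x'-\hat x\rangle|.
\]
Applying (N2) at $\hat x$ to $x'$ and to $\hat x-\delta(x'-\hat x)$ gives $|\langle F'(\hat x),x'-\hat x\rangle|\le\nu/\delta$.
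Hence $\|F'(\hat x)\|_x^*\le\nu/\delta$ and $\|c\|^*_x\le M$ throughout the interior of $\Q$.

Since $\beta+\gamma=\frac14$, (N3) shows by induction that $\|t_kb+F'(x_k)\|^*_{x_k}\le\beta$ in both phases.
The accuracy thus follows from (N4).
Moreover, $|t_k|\,\|b\|^*_{x_k}\le\beta+\sqrt\nu$, and so
\[
|t_{k+1}-t_k|\ge\theta|t_k|,\qquad\theta=\frac\gamma{\beta+\sqrt\nu}.
\]
As long as the auxiliary stopping test fails, $|t_k|\,\|b\|^*_{x_k}>\frac14-\beta=\gamma$.
Therefore $t_k$ stays positive, and $\gamma\delta/\nu<t_k\le(1-\theta)^k\le(1+\theta)^{-k}$.
In the main phase, $t_k\ge(1+\theta)^{k-1}\gamma/M$ for $k\ge1$.
Counting the final step of the auxiliary phase, the two phases take at most
\[
2+\frac{\log(\nu/(\gamma\delta))}{\log(1+\theta)}\qquad\text{and}\qquad2+\frac{\log\bigl(2\nu\gamma^{-1}\max\{M/\varepsilon,1\}\bigr)}{\log(1+\theta)}
\]
iterations.
Finally, $1/\log(1+\theta)\le1+1/\theta=7.2\sqrt\nu+1.8$ and $2/\gamma^2<104$.
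\end{proof}

We can now state the theorem.
Its second part is the assertion of \cite[Theorem 2.3]{WS}, where $R$ is likewise assumed to be sufficiently large.

\begin{theorem}\label{thm:main}
Let $1\le p<\infty$ and $\varepsilon>0$.
Let $\hat x=(0,\hat s)$ with $\hat s_i=1+|y_i(0)|^p$, and assume $R\ge2\max_i\omega_i\hat s_i$.
Put $H=\|f\|_{\mathrm L^q(\Omega)}+\|h\|_{\mathrm L^q(\Gamma)}+1$.
In exact arithmetic, the path-following method with the barrier \eqref{eq:F}, started from $\hat x$, has the following properties, with a constant $K^*$ that depends only on $\Omega$.
\begin{enumerate}
\item[(a)] It terminates after
\[
N\le14.4\sqrt{|\Omega|\,d!\,h_\Omega^{-d}}\;\Bigl[K^*+\log\bigl(\max\{\varepsilon^{-1},1\}\,p\,h_\Omega^{-4d}R^2H\bigr)\Bigr]
\]
Newton iterations.
The final iterate $(u,s)$ satisfies $J_p(u)\le J_p(v)+\varepsilon$ for every $v\in V_{h_\Omega}$ with $\max_i\omega_i|y_i(v)|^p\le R$.
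\item[(b)] If $R$ is sufficiently large, then
\begin{equation}\label{eq:WS}
N\le14.4\sqrt{|\Omega|\,d!\,h_\Omega^{-d}}\;\Bigl[K^*+\log\bigl(\varepsilon^{-1}h_\Omega^{-1-7.5d}R^5(1+\|g\|_{X^p(\Omega)})H\bigr)\Bigr]
\end{equation}
and
\begin{equation}\label{eq:acc}
J_p(u)\le\min_{\substack{v\in V_{h_\Omega}\\ \frac1p\|v+g\|^p_{X^p(\Omega)}\le R}}J_p(v)+\varepsilon.
\end{equation}
Moreover, $J_p(u)\le\min_{V_{h_\Omega}}J_p+\varepsilon$ whenever this minimum exists, as it always does for $p>1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The point $\hat x$ is interior to $\Q_p$.
Put $S=R\,d!\,h_\Omega^{-d}$.
Let $x=(u,s)\in\Q_p$, and write $y_i=y_i(u)$ and $\hat y_i=y_i(0)$.
By \eqref{eq:mesh}, both $s_i$ and $2\hat s_i$ are at most $S$.
Hence
\begin{equation}\label{eq:box}
S\ge2,\qquad|s_i-\hat s_i|\le S,\qquad|\hat y_i|\le S^{1/p},\qquad|y_i-\hat y_i|\le2S^{1/p}.
\end{equation}

\emph{The objective.}
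Choose $D=D(\Omega)$ such that any two points of $\overline\Omega$ are joined in $\overline\Omega$ by a polygonal path of length at most $D$.
The function $u$ vanishes somewhere, and $|\nabla u|\le2S$ by \eqref{eq:box}.
So $|u|\le2DS$ on $\overline\Omega$, and H\"older's inequality gives
\[
|\langle c,x-\hat x\rangle|\le|\Omega|S+2DS\bigl(\|f\|_{\mathrm L^1(\Omega)}+\|h\|_{\mathrm L^1(\Gamma)}\bigr)\le C_\Omega SH=:M,
\]
where $C_\Omega=(1+2D)(1+|\Omega|+|\partial\Omega|)$.

\emph{The reflection.}
Let $\delta=1/(4pS)$ and $(\tilde u,\tilde s)=\hat x-\delta(x-\hat x)$.
By \eqref{eq:box}, $|y_i(\tilde u)|\le|\hat y_i|+2\delta S^{1/p}\le(1+2\delta)S^{1/p}$.
The mean value theorem for $r\mapsto r^p$ now gives
\[
|y_i(\tilde u)|^p\le|\hat y_i|^p+2p\delta S(1+2\delta)^{p-1}\le|\hat y_i|^p+\tfrac12e^{1/4}\le|\hat y_i|^p+\tfrac34\le\hat s_i-\delta S\le\tilde s_i .
\]
Also $\tilde s_i\le2\hat s_i\le R/\omega_i$.
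Thus $(\tilde u,\tilde s)\in\Q_p$.

\emph{Proof of (a).}
Apply Lemma \ref{lem:count} with $\nu=3m$.
We have $7.2\sqrt{3m}+1.8\le14.4\sqrt m$ and, by \eqref{eq:mesh},
\[
104\,\nu^2\delta^{-1}M=3744\,C_\Omega\,p\,m^2S^2H\le3744\,C_\Omega|\Omega|^2(d!)^4\cdot p\,h_\Omega^{-4d}R^2H.
\]
Since $M\ge1$, this gives the bound on $N$ with $K^*=1+\log\bigl(3744\,C_\Omega|\Omega|^2(d!)^4\bigr)$.
The accuracy follows from \eqref{eq:epi}.

\emph{Proof of (b).}
If $R^3\ge p\max\{1,\varepsilon\}$, then (a) implies \eqref{eq:WS}.
Next, (a) applies to every $v$ with $\|v+g\|^p_{X^p(\Omega)}\le R$.
For $p=1$ this is \eqref{eq:acc}, and it includes a global minimizer if one exists and $R$ is large.

For $p>1$, let $\Lambda$ be the norm of $\ell$ on $V_{h_\Omega}$ with respect to $\|\cdot\|_{X^p(\Omega)}$.
Put $G=\|g\|_{X^p(\Omega)}$ and $X=\|v+g\|_{X^p(\Omega)}$.
If $J_p(v)\le J_p(0)$, then
\[
X^p\le G^p+p\Lambda(X+G).
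\]
So either $X^p\le2G^p$, or $X^p/2\le2p\Lambda X$ and hence $X^p\le(4p\Lambda)^q$.
This sublevel set is therefore compact, and a global minimizer exists.
Part (a) applies to it once $R\ge\max\{2G^p,(4p\Lambda)^q\}$, which proves both accuracy statements.
\end{proof}

\begin{remark}
The assumption $R\ge2\max_i\omega_i\hat s_i$ follows from $R\ge R^*=2(1+\|g\|^p_{X^p(\Omega)})$ if all $\omega_i\le1$, and from $R\ge2(|\Omega|+\|g\|^p_{X^p(\Omega)})$ in general.
By the Poincar\'e and trace inequalities, $\Lambda\le C(\Omega,\Gamma,p)H$.
So $R$ can be chosen independently of the mesh in \eqref{eq:WS} and \eqref{eq:acc}.
Since $n$ is of order $h_\Omega^{-d}$ for quasi-uniform triangulations, we obtain $N=\mathcal O(\sqrt n\log n)$.
For $p=1$ the energy may be unbounded below \cite[Example 4]{Loisel}, so the existence of a global minimizer has to be assumed.
\end{remark}

\section{Necessity of the assumptions}\label{sec:examples}

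This section is not used in the proof.
The first example concerns the function $F_0$ of \cite[Lemma 2.2]{WS}, which is \eqref{eq:F} with $\sigma=0$ for all $p$.

\begin{example}[The terms $-\log s_i$ are needed]
Let $p>2$ and $\alpha=2/p$.
Take $f=g=h=0$ and a mesh whose elements all have the same volume $\omega$.
Then
\[
F_0(0,s)=\sum_i\varphi(s_i),\qquad\varphi(r)=-\alpha\log r-\log(R-\omega r).
\]
As $r\searrow0$, we have $|\varphi'''|/(\varphi'')^{3/2}\to2/\sqrt\alpha>2$.
So $F_0$ is not self-concordant for any $p>2$.

Now let $p\ge415m$, so that $\sqrt{m\alpha}<\gamma/2$, and run the method with $F_0$.
Since $F_0$ is even in $u$, the iterates have $u=0$, and all $s_i$ share a common value, which is initially $1$.
As $R\to\infty$, we have $\varphi'(r)\to-\alpha/r$ and $\varphi''(r)\to\alpha/r^2$ locally uniformly.
Hence $\|F_0'(\hat x)\|^*_{\hat x}\to\sqrt{m\alpha}<\frac14$.
For large $R$ the auxiliary phase thus consists of its final Newton step alone, which leads to the value $r_0=1-\varphi'(1)/\varphi''(1)\to2$.
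The first step of the main phase then gives
\[
r_1=r_0-\frac{\varphi'(r_0)}{\varphi''(r_0)}-\frac\gamma{\sqrt{m\varphi''(r_0)}}\ \longrightarrow\ 4-\frac{2\gamma}{\sqrt{m\alpha}}<0.
\]
So for every sufficiently large $R$ the method leaves $\Q_p$ and the domain of the barrier.
By continuity, the same happens for small $f\ne0$.
\end{example}

\begin{remark}
One can also repair $F_0$ by rescaling it, at the price of a constant that depends on $p$.
For $p>2$, the quantities in the proof of Lemma \ref{lem:barrier} satisfy $E\ge\alpha(1-\alpha)B^2$.
With $\sqrt\kappa=1+(\alpha(1-\alpha))^{-1/2}$, the function $\phi_0=-\log z$ therefore satisfies
\[
|\phi_0'''|\le2A^3+3AE+2BE\le2\sqrt\kappa\,(A^2+E)^{3/2}=2\sqrt\kappa\,(\phi_0'')^{3/2},\qquad(\phi_0')^2\le\phi_0''.
\]
So $\kappa F_0$ is a $2\kappa m$-self-concordant barrier.
The values of $M$ and $\delta$ do not depend on the barrier, and Lemma \ref{lem:count} again gives $N=\mathcal O(\sqrt n\log n)$ for each fixed $p$.
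\end{remark}

The second example shows that the term $\log p$ in Theorem \ref{thm:main}(a) cannot be removed.
In particular, \eqref{eq:WS} requires $R$ to grow with $p$, even if the minimizer already lies in the search set.

\begin{example}[Dependence on $p$]
Fix a mesh of $\Omega=(0,1)$.
Let $\Gamma=\{1\}$, $g(x)=x$, $f=0$, $h=-1$, $R=R^*=4$, $\varepsilon=\frac12$ and $p>2$.
Then $J_p=\sum_i\omega_i(|y_i|^p/p+y_i)-1$ has its minimum $\frac1p-2$ at the feasible slopes $y_i=-1$.
So the final iterate has $y_i<0$ for some $i$.
The affine function $a=(4/\omega_i)^{1/p}-y_i$ is nonnegative on $\Q_p$.
It is $\mathcal O(1/p)$ at $\hat x$ and exceeds $1$ at the final iterate.
Every Newton step $v$ from an iterate $x$ has $\langle F''(x)v,v\rangle\le\frac1{16}$.
By (N1), $a(x-4v)\ge0$, that is, $a(x+v)\le\frac54a(x)$.
Hence $N\ge\log_{5/4}p-\mathcal O(1)$ as $p\to\infty$, while the right-hand side of \eqref{eq:WS} does not depend on $p$.
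\end{example}

\section{Conclusion}\label{sec:conclusion}

The iteration bound follows from a pointwise bound on feasible functions and one application of the mean value theorem.
The mesh enters the bound only through the volume of its smallest element, and the Neumann term is treated in the same way as the source term.
The constant $K^*$ is independent of the quasi-uniformity parameter and of the quadrature.
It is also independent of the number of components, so the estimate holds for the vector-valued problems of shape optimization, for which \cite{WS} gives numerical evidence only.

\begin{thebibliography}{10}

\bibitem{Chares}
R.~Chares.
\emph{Cones and interior-point algorithms for structured convex optimization involving powers and exponentials}.
PhD thesis, Universit\'e catholique de Louvain, 2009.

\bibitem{DHH}
K.~Deckelnick, P.~J.~Herbert and M.~Hinze.
A novel $W^{1,\infty}$ approach to shape optimisation with Lipschitz domains.
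\emph{ESAIM: Control, Optimisation and Calculus of Variations} 28 (2022).

\bibitem{Loisel}
S.~Loisel.
Efficient algorithms for solving the $p$-Laplacian in polynomial time.
\emph{Numerische Mathematik} 146 (2020), 369--400.

\bibitem{MGB}
S.~Loisel.
Algorithm MGB to solve highly nonlinear elliptic PDEs in $\tilde O(n)$ FLOPS.
arXiv:2306.10183, 2023.

\bibitem{MKS}
P.~M.~M\"uller, N.~K\"uhl, M.~Siebenborn, K.~Deckelnick, M.~Hinze and T.~Rung.
A novel $p$-harmonic descent approach applied to fluid dynamic shape optimization.
\emph{Structural and Multidisciplinary Optimization} (2021).

\bibitem{Nesterov}
Yu.~Nesterov.
\emph{Introductory Lectures on Convex Optimization: A Basic Course}.
Kluwer, 2004.

\bibitem{NN}
Yu.~Nesterov and A.~Nemirovskii.
\emph{Interior-Point Polynomial Algorithms in Convex Programming}.
SIAM, 1994.

\bibitem{Renegar}
J.~Renegar.
\emph{A Mathematical View of Interior-Point Methods in Convex Optimization}.
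SIAM, 2001.

\bibitem{WS}
H.~Wyschka and M.~Siebenborn.
Towards computing high-order $p$-harmonic descent directions and their limits in shape optimization.
arXiv:2208.06897, 2022.

\bibitem{ZFD}
R.-J.~Zhang, W.~Fu and Y.-H.~Dai.
The optimal barrier parameter of the three-dimensional power cone.
arXiv:2611.06404, 2026.

\end{thebibliography}
\end{document}
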